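# The Common Descent Direction Cannot Be Accelerated: Tight Complexity Bounds in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-gradient methods for multi-objective optimization (MOO) merge the gradients of all objectives into one common descent direction. This direction is routinely handed to a momentum optimizer in the hope of faster convergence. We prove that, in the worst case, no deterministic optimizer can deliver such a speedup.

Any deterministic algorithm that sees the objectives only through this direction needs $\Omega(\kappa)$ evaluations to reduce the error by a fixed factor on strongly convex problems with condition number $\kappa$. On convex problems, its error after $T$ evaluations is $\Omega(1/T)$. The hard instances use a number of objectives proportional to the number of evaluations. Plain multi-gradient descent attains both bounds, whereas access to the individual objectives allows $O(\sqrt\kappa\log\kappa)$ and $O(1/T^2)$.

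We also determine, up to a constant factor, the stable step sizes of the momentum method STIMULUS-M. With momentum $\alpha$ and smoothness $L$, they are of order at most $(1-\alpha)^2/L$. Larger steps diverge on six well-conditioned objectives in the plane.

## 1 Introduction

**1) Background of multi-objective learning:** Training one model for $S$ tasks leads to the problem
$$\min_{x\in\mathbb R^p}F(x):=[f_1(x),\dots,f_S(x)],\qquad f_s=\frac1n\sum_{j=1}^nf_{sj}.\tag{1}$$
The basic tool for (1) is the *common descent direction* $d(x)$, the shortest vector in the convex hull of the gradients $\nabla f_s(x)$ [Fliege and Svaiter, 2000; Désidéri, 2012]. Multi-gradient descent (MGD) steps along $-d(x)$. It improves every objective and has the same rates as gradient descent [Fliege et al., 2019; Tanabe et al., 2023a].

**2) Motivating application: multi-task training with a standard optimizer.** A common training loop has two parts. An aggregator computes the common descent direction, and an optimizer such as heavy ball or Adam treats that vector as a gradient [Sener and Koltun, 2018; Chayti et al., 2026].

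STIMULUS-M [Liu et al., 2025] is a variance-reduced method of this kind. Its authors observe that momentum helps in experiments, but state the same rate with and without it. They suggest that their momentum bound may be loose.

**3) Related works and motivation:** Acceleration is possible in MOO if one changes the aggregator. Tanabe et al. [2023b] and Sonntag and Peitz [2024] obtain $O(1/T^2)$ rates by inserting function values or the velocity into the weight subproblem.

Results for the unchanged direction carry extra conditions. El Moudden and El Mouatasim [2021] obtain acceleration when the weights eventually stop changing. Attouch and Garrigos [2015] prove convergence of $\ddot x+\gamma\dot x+d(x)=0$ under the heavy damping condition $\gamma^2>L$.

For one objective, the limitations of heavy ball are well studied [Goujaud et al., 2023; Hernanz, 2026; Ma and Zhang, 2026]. They disappear on switching to Nesterov's method. Obstructions that apply to whole classes of algorithms are known for non-symmetric operators [Azizian et al., 2020] and for relaxations of convexity [Guille-Escuret et al., 2022]. Those works do not realize their hard fields as common descent directions of convex objectives. To our knowledge, the following question has been open.

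> **(Q):** Can some optimizer turn the common descent direction of smooth convex objectives into a method with a better worst-case rate than MGD?

**Table 1:** Worst-case bounds with an unrestricted number of objectives. The setting is defined in Sections 2–4.

| Method | Strongly convex: iterations to shrink $\Vert d\Vert$ by a fixed factor | Convex: gap after $T$ iterations |
|---|---|---|
| MGD | $O(\kappa)$ | $O(LR^2/T)$ |
| With access to the individual objectives | $O(\sqrt\kappa\log\kappa)$ | $O(LR^2/T^2)$ |
| Lower bound inherited from $S=1$ | $\Omega(\sqrt\kappa)$ | $\Omega(LR^2/T^2)$ |
| **Every direction-based algorithm (this paper)** | $\Omega(\kappa)$ | $\Omega(LR^2/T)$ |

**4) Technical Challenges:** A lower bound beyond $\sqrt\kappa$ needs a field that is far from a gradient field. Rotating linear fields are the usual candidates, but two obstacles arise.

(1) Along the flow $\dot x=-d(x)$, every objective falls at rate at least $\|d\|^2$. Convexity then forces $\int_0^\infty\|d\|^2\,dt\le\langle d(x_0),x_0-x_\infty\rangle$. This excludes linear spirals with an angle above $45^\circ$. We overcome it by adding one coordinate in which the field drifts at a speed proportional to the error in the other coordinates.

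(2) With strongly convex objectives, an algorithm could try to cancel the drift by a line search. We tilt the instance in a hidden direction so that such a search increases the drift.

**5) Main Contributions:**

- We answer (Q) negatively. MGD is optimal up to constant factors among all direction-based algorithms, for strongly convex, convex and gradient-dominated problems (Theorems 1–3).
- We show how to realize a strongly rotating field as the common descent direction of smooth, strongly convex objectives (Lemmas 1 and 2). This is the main new tool.
- We find the stability threshold of STIMULUS-M up to a constant factor (Theorems 4 and 5). This corrects the momentum guarantees stated by Liu et al. [2025].

## 2 Preliminaries

The projection theorem characterizes the common descent direction:
$$D=d(x)\iff D\in\operatorname{conv}\{\nabla f_s(x)\}\ \text{ and }\ \langle\nabla f_s(x),D\rangle\ge\|D\|^2\ \text{ for all }s.\tag{2}$$
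For weights $\lambda$ in the simplex, write $f_\lambda=\sum_s\lambda_sf_s$. We call $\lambda$ *optimal at $x$* if $\nabla f_\lambda(x)=d(x)$.

**Definition 1 (Pareto Stationarity).** A point $x$ is Pareto-stationary if $d(x)=0$. The set of such points is $\mathcal P$.

For strongly convex objectives, $\mathcal P$ is the set of Pareto-optimal points. We measure error by $\|d(x)\|$, by $\operatorname{dist}(x,\mathcal P)$, or by the following standard merit function.

**Definition 2 (Pareto Gap).** $\operatorname{gap}(x)=\sup_{x'}\min_s\,[f_s(x)-f_s(x')]$.

## 3 The Direction-Based Algorithm Family

### 3.1 Direction-Based Algorithms

**Definition 3 (Direction-Based Algorithm).** Such an algorithm starts at a given $x_0$ and sets
$$x_{t+1}=\Psi_t\big(d(x_0),\dots,d(x_t)\big).$$
The maps $\Psi_t$ are deterministic and otherwise arbitrary. They may depend on $x_0$, $S$, $p$, the horizon and the parameters of the problem class.

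There is no span restriction and no limit on memory or computation. The definition covers heavy ball, Nesterov extrapolation, Adam, Anderson acceleration and quasi-Newton updates applied to $d$, with any schedule computed from the observed directions. MGD is the case $x_{t+1}=x_t-d(x_t)/L$.

### 3.2 The STIMULUS-M Algorithm

STIMULUS-M keeps an estimator $u_t^s$ of each gradient, following Fang et al. [2018]. When $q$ divides $t$, it sets $u_t^s=\nabla f_s(x_t)$. Otherwise it samples a batch $\mathcal A$ uniformly with replacement and sets
$$u_t^s=u_{t-1}^s+\frac1{|\mathcal A|}\sum_{j\in\mathcal A}\big(\nabla f_{sj}(x_t)-\nabla f_{sj}(x_{t-1})\big).$$
With $d_t$ the shortest vector in $\operatorname{conv}\{u_t^s\}$, the update is
$$x_{t+1}=x_t-\eta d_t+\alpha(x_t-x_{t-1}),\qquad x_{-1}=x_0,\quad \eta>0,\quad 0\le\alpha<1.\tag{3}$$
If $f_{sj}=f_s$ for all $j$, then $d_t=d(x_t)$. Our lower bounds therefore apply to the iteration count of (3), under any schedule for $\eta$ and $\alpha$.

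## 4 Pareto Stationarity Complexity Analysis

**Assumption 1 (Smoothness).** Every $\nabla f_s$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** Every $f_s$ is $\mu$-strongly convex.

**Assumption 3 (Convexity).** Every $f_s$ is convex, and $F(x)\le F(x_0)$ componentwise implies $\|x-x_0\|\le R$.

**Assumption 4 (Gradient Domination).** Every $f_s$ is convex, and $\operatorname{gap}(x)\le\|d(x)\|^2/(2\mu)$ for all $x$.

Assumption 2 implies Assumption 4. In both cases we write $\kappa=L/\mu$. We first record the benchmarks, which follow from standard arguments.

**Proposition 1 (Upper Bounds).** *Let Assumption 1 hold.*

*(a) Under Assumption 2, MGD satisfies $\|d(x_T)\|\le(1-1/\kappa)^T\|d(x_0)\|$.*

*(b) Under Assumption 3, MGD satisfies $\operatorname{gap}(x_T)\le LR^2/(2T)$.*

*(c) Under Assumption 4, MGD satisfies $\|d(x_{2T})\|^2\le(\kappa/T)e^{-T/\kappa}\|d(x_0)\|^2$.*

*(d) Under Assumption 2, let $\lambda$ be optimal at $x_0$. Nesterov's method on the fixed function $f_\lambda$ satisfies $\|d(x_T)\|^2\le2\kappa(1-\kappa^{-1/2})^T\|d(x_0)\|^2$.*

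### 4.1 Complexity of Direction-Based Algorithms

Below, $C_0\ge1$ and $c>0$ are absolute constants.

**1) The Strongly Convex Setting.** Our main result is the following.

**Theorem 1 (Strongly Convex MOO).** *Let $T\ge2$, $\kappa\ge C_0T$, $S\ge T+2$ and $p\ge3(T+1)^2$. For every direction-based algorithm, there are objectives satisfying Assumptions 1 and 2 such that, for all $t\le T$,*
$$\|d(x_t)\|\ge\frac{\|d(x_0)\|}{256}\qquad\text{and}\qquad\operatorname{dist}(x_t,\mathcal P)\ge\frac{\operatorname{dist}(x_0,\mathcal P)}{64}.$$
*The value $\|d(x_0)\|>0$ can be prescribed.*

**Corollary 1 (Iteration Complexity).** *In unrestricted dimension, direction-based algorithms need $\Omega(\min\{S,\kappa\})$ evaluations to guarantee $\|d(x_T)\|\le\|d(x_0)\|/300$. For $S\ge\kappa$, the optimal number is $\Theta(\kappa)$, and MGD attains it.*

Two remarks put this in context. **1)** The bound holds with exact directions, so reducing the variance of an estimator of $d$ cannot remove it. **2)** By Proposition 1(d), computing the weights once and freezing them solves the same task in $O(\sqrt\kappa\log\kappa)$ iterations. Recomputing the weights at every query can thus be almost quadratically slower than linear scalarization, whichever optimizer receives the direction.

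**2) The Convex Setting.**

**Theorem 2 (Convex MOO).** *Let $T\ge1$, $L,R>0$, $S\ge2T+2$ and $p\ge3(2T+1)^2$. For every direction-based algorithm, there are objectives satisfying Assumptions 1 and 3 such that*
$$\operatorname{gap}(x_T)\ge c\,LR^2/T.$$

Thus an $O(1/T^2)$ guarantee that is uniform in $S$, such as that of Tanabe et al. [2023b], requires information beyond $d$.

**3) The Gradient-Dominated Setting.** Here the lower bound also captures the dependence on the accuracy.

**Theorem 3 (Gradient-Dominated MOO).** *Let $T\ge1$, $\kappa\ge4C_0$, $S\ge T+2$ and $p\ge3(\kappa+1)(T+1)$. For every direction-based algorithm, there are objectives satisfying Assumptions 1 and 4 such that $d(x_0)\ne0$ and*
$$\|d(x_t)\|\ge\frac1{32}\Big(1-\frac{2C_0}\kappa\Big)^t\|d(x_0)\|\qquad\text{for all }t\le T.$$

**Corollary 2 (Iteration Complexity).** *Let $\kappa\ge4C_0$ and $\epsilon\le1/64$, with $S$ and $p$ unrestricted. Under Assumptions 1 and 4, the optimal number of direction evaluations for reaching $\|d(x_T)\|\le\epsilon\|d(x_0)\|$ is $\Theta(\kappa\log(1/\epsilon))$.*

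### 4.2 Stability and Convergence of STIMULUS-M

For the particular update (3), a constant number of objectives already causes trouble.

**Theorem 4 (Momentum Diverges or Slows Down).** *There is an absolute constant $C_*$ with the following property. For every $L$, there are six $L$-smooth, $L/2$-strongly convex objectives on $\mathbb R^2$, all minimized at $0$, for which (a) and (b) hold from every $x_0\ne0$.*

*(a) If $\eta L>C_*(1-\alpha)^2$, then (3) with exact directions diverges exponentially.*

*(b) If $0<\gamma<\sqrt{2L/C_*}$, then the solution of $\ddot x+\gamma\dot x+d(x)=0$ started at rest diverges exponentially.*

*If instead $\eta L\le C_*(1-\alpha)^2$ and $\kappa\ge4C_*$, then on the objectives $f_s=\frac\mu2\|x\|^2$, the update (3) with exact directions satisfies*
$$\|x_t\|\ge\Big(1-\frac{2C_*(1-\alpha)}\kappa\Big)^t\|x_0\|.$$

The threshold has the right order, even for non-convex objectives and sampled gradients.

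**Theorem 5 (STIMULUS-M for Non-convex MOO).** *Suppose every $f_{sj}$ is $L$-smooth and $\Delta:=f_s(x_0)-\inf f_s<\infty$ for some $s$. Let $q=|\mathcal A|=\lceil\sqrt n\rceil$ and $\eta\le(1-\alpha)^2/(8L)$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|d(x_t)\|^2\le\Big(8+\frac S8\Big)\frac{(1-\alpha)\Delta}{\eta T}.$$

These results have three consequences.

**1)** For one convex objective, heavy ball converges whenever $\eta L<2(1-\alpha)$ [Ghadimi et al., 2015]. Several objectives cost a further factor of $1-\alpha$.

**2)** The damping condition of Attouch and Garrigos [2015] is necessary up to a constant. Theorem 5 is a discrete, variance-reduced counterpart of their energy argument.

**3)** Theorems 3 and 4 of Liu et al. [2025] allow any $\alpha\in(0,1)$ with a step size independent of $\alpha$. They cannot hold in that generality, since the six objectives above meet their assumptions. The gap is in their Lemma 3, whose proof replaces $\langle\nabla f_s(x_t),d_i\rangle$ by $\langle\nabla f_s(x_i),d_i\rangle$ for $i<t$.

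## 5 Conclusion

The common descent direction carries enough information to improve every objective, but too little to accelerate in the worst case. Among deterministic algorithms that use only this direction, plain MGD is optimal.

Three questions remain open. The general lower bounds use about $T$ objectives, and we do not know the complexity for fixed $S$. They do not cover randomized algorithms or algorithms that also read loss values. Finally, we obtain the factor $\log(1/\epsilon)$ under gradient domination, but not under strong convexity.

## A Proof of the Lower Bounds

**Table 2:** Notation for the construction.

| Notation | Meaning |
|---|---|
| $M$, $Q$ | A normal matrix and its symmetric part |
| $\sigma$ | Lower bound on the spectrum of $Q$ |
| $x=(y,z)$ | Main coordinates $y$ and scalar drift coordinate $z$ |
| $w=y-y^\circ-zv$ | Error relative to a tilted line |
| $\nu$ | Strong convexity parameter of the construction |
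| $D$, $\mathcal R$ | The hard field and the region where it is realized |

Lemmas 1 and 2 realize a family of fields as common descent directions. Lemma 3 selects a hard member of this family. Lemma 4 confines the queries of an arbitrary algorithm.

### A.1 Realizing a Rotating Field

For $0<\sigma\le1$, call a real normal matrix $M$ *$\sigma$-admissible* if every eigenvalue $\zeta$ satisfies
$$\operatorname{Re}\zeta\ge\max\{\sigma,|\zeta|^{3/2}\}.$$
This implies
$$|\zeta|\le1,\qquad|\zeta|^2\le\operatorname{Re}\zeta,\qquad|\zeta|^3\le(\operatorname{Re}\zeta)^2.\tag{4}$$
Fix such an $M$ and a number $0\le\nu\le\sigma$. Put
$$Q=\tfrac12(M+M^\top),\qquad\|w\|_Q^2=\langle w,Qw\rangle,\qquad\tilde M=M-\nu I.$$
The space is an orthogonal sum of $M$-invariant subspaces $E_k$ of dimension at most two. On $E_k$, the matrix $M$ acts as multiplication by a real or complex eigenvalue $\zeta_k$, and $Q$ acts as $\operatorname{Re}\zeta_k$. Since $|\zeta_k-\nu|\le|\zeta_k|$, we have
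$$\|\tilde Mw\|\le\|Mw\|\le\|w\|_Q,\qquad\sqrt\sigma\|w\|\le\|w\|_Q,\qquad\sqrt\sigma\|w\|_Q\le\|Qw\|.\tag{5}$$

**Lemma 1.** *There is an absolute constant $A_0\ge1$ with the following property. Given $A\ge A_0$ and a vector $\bar w$, define*
$$\Gamma_A(w)=A\big(\|w\|_Q^2-\|\bar w\|_Q^2\big)+\langle\tilde M(w-\bar w),Mw\rangle.$$
*Then there is a convex, $18A$-smooth function $h_A$ with $\nabla h_A(\bar w)=0$ such that*
$$\langle\nabla h_A(w),Mw+e\rangle\ge\max\{0,\Gamma_A(w)\}\qquad\text{whenever }\|e\|\le\tfrac16\sqrt\sigma\|w\|_Q.$$

**Proof of Lemma 1.** *Step 1: a convex majorant of $\Gamma_A$.* Write $w_k$ for the component of $w$ in $E_k$. Let $a_k=M^\top\tilde M\bar w_k$, so that $\|a_k\|\le|\zeta_k|^2\|\bar w_k\|$. For $\omega\in E_k$, define
$$\chi_k(\omega)=\langle\tilde M(\omega-\bar w_k),M\omega\rangle+\big(\langle a_k,\omega\rangle+\|a_k\|\|\bar w_k\|\big)\Big(1-\frac{\|\omega\|^2}{\|\bar w_k\|^2}\Big)_+^3,$$
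omitting the second term if $\bar w_k=0$.

The first term has gradient $-a_k$ at $0$ and Hessian norm at most $2|\zeta_k|^2$. The second term is nonnegative and $C^2$, vanishes at $\bar w_k$, and has gradient $a_k$ at $0$. Rescaling $\omega$ by $\|\bar w_k\|$ shows that its Hessian norm is at most an absolute constant times $\|a_k\|/\|\bar w_k\|$. Hence, for an absolute constant $A_0\ge1$,
$$\chi_k(\bar w_k)=0,\qquad\|\nabla^2\chi_k\|\le A_0|\zeta_k|^2,\qquad\|\nabla\chi_k(\omega)\|\le A_0|\zeta_k|^2\|\omega\|.$$

Set
$$\varphi(w)=A\big(\|w\|_Q^2-\|\bar w\|_Q^2\big)+\sum_k\chi_k(w_k).$$
Then $\varphi\ge\Gamma_A$ and $\varphi(\bar w)=0$. By (4) and $A\ge A_0$,
$$AQ\preceq\nabla^2\varphi\preceq3AQ,\qquad\|\nabla\varphi(w)\|\le3A\|Qw\|,\tag{6}$$
$$\langle\nabla\varphi(w),Mw\rangle\ge\sum_k\big(2A(\operatorname{Re}\zeta_k)^2-A_0|\zeta_k|^3\big)\|w_k\|^2\ge A\|Qw\|^2.\tag{7}$$

*Step 2: distance to a sublevel set.* The set $\mathcal B=\{\varphi\le0\}$ is closed and convex, and it contains $\bar w$. Define
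$$h_A(w)=9A\operatorname{dist}(w,\mathcal B)^2.$$
This function is convex and $18A$-smooth. On $\mathcal B$, its gradient is zero and $\Gamma_A\le0$, so the claim holds there.

Now let $w\notin\mathcal B$. Let $w'$ be its projection onto $\mathcal B$ and put $r=w-w'$. Then $\nabla h_A(w)=18Ar$ and $\varphi(w')=0$.

If $w'\ne0$, then $\nabla\varphi(w')\ne0$ by (7), so $r$ is a positive multiple of $\nabla\varphi(w')$. By (6) and (7),
$$\langle r,Mw'\rangle\ge\tfrac13\|r\|\|Qw'\|.$$
This inequality also holds when $w'=0$. Therefore
$$\langle r,Mw\rangle\ge\Xi:=\tfrac13\|r\|\|Qw'\|+\|r\|_Q^2.$$
Taylor's formula and (6) give
$$\varphi(w)\le3A\|r\|\|Qw'\|+\tfrac{3A}2\|r\|_Q^2\le9A\,\Xi.$$
By (5),
$$|\langle r,e\rangle|\le\tfrac16\sqrt\sigma\|r\|\big(\|w'\|_Q+\|r\|_Q\big)\le\tfrac16\big(\|r\|\|Qw'\|+\|r\|_Q^2\big)\le\tfrac12\Xi.$$
Combining the last three displays,
$$\langle\nabla h_A(w),Mw+e\rangle\ge9A\,\Xi\ge\varphi(w)\ge\max\{0,\Gamma_A(w)\}.\qquad\blacksquare$$

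Fix the absolute constants
$$B=\max\{4,\sqrt{6A_0}\},\qquad c_1=\frac1{9B},\qquad L_0=3(1+30B^2).$$
Let $y^\circ$ and $v$ be vectors with $\|v\|\le c_1\sqrt\sigma$. For $x=(y,z)$ with $z\in\mathbb R$, define
$$w=y-y^\circ-zv,\qquad\beta=B\|w\|_Q,\qquad b=\beta+\nu z-\nu\langle v,w\rangle,$$
$$D(x)=(Mw,\ b),\qquad\mathcal R=\{x:\nu|z|\le\|w\|_Q\}.\tag{8}$$
By (5), $\nu|\langle v,w\rangle|\le\|w\|_Q$. On $\mathcal R$ we thus have $|b-\beta|\le2\|w\|_Q\le\beta/2$, and so
$$\tfrac12\beta\le b\le\tfrac32\beta,\qquad\tfrac B2\|w\|_Q\le\|D(x)\|\le2B\|w\|_Q.\tag{9}$$

**Lemma 2.** *For every point $\bar x$, there is an $L_0$-smooth, $\nu/4$-strongly convex function $f_{\bar x}$ (convex if $\nu=0$) such that*
$$\nabla f_{\bar x}(\bar x)=D(\bar x)\qquad\text{and}\qquad\langle\nabla f_{\bar x}(x),D(x)\rangle\ge\|D(x)\|^2\quad\text{for all }x\in\mathcal R.$$

**Proof of Lemma 2.** Let $\bar w,\bar\beta$ be the values of $w,\beta$ at $\bar x$. Apply Lemma 1 with $A_1=B^2/6$ and $A_2=3B^2/2$, and put $h=h_{A_1}+h_{A_2}$. Define
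$$f_{\bar x}(x)=\frac\nu2\big(\|w\|^2+z^2\big)+\langle\tilde M\bar w,y\rangle+\bar\beta z+h(w).\tag{10}$$
The linear part of the map $x\mapsto(w,z)$ has singular values in $[1/2,3/2]$, and $h$ is convex and $30B^2$-smooth. This gives the stated smoothness and convexity.

Differentiating (10),
$$\nabla f_{\bar x}(x)-D(x)=\Big(\nabla h(w)-\tilde M(w-\bar w),\ \ \bar\beta-\beta-\langle v,\nabla h(w)\rangle\Big).$$
This vanishes at $\bar x$. Its inner product with $D(x)$ equals
$$\langle\nabla h(w),Mw-bv\rangle-\Gamma,\qquad\text{where }\ \Gamma:=\langle\tilde M(w-\bar w),Mw\rangle+b(\beta-\bar\beta).$$
Let $x\in\mathcal R$. By (9), $\|bv\|\le\frac16\sqrt\sigma\|w\|_Q$. Lemma 1 then yields
$$\langle\nabla h(w),Mw-bv\rangle\ge\max\{0,\Gamma_{A_1}(w),\Gamma_{A_2}(w)\}.$$
It remains to bound $\Gamma$ by this maximum.

If $\beta\le\bar\beta/2$, then (5) and (9) give
$$\Gamma\le\frac{\beta(\beta+\bar\beta)}{B^2}-\frac{\beta\bar\beta}4\le0.$$
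If $\beta>\bar\beta/2$, then $\Gamma=\Gamma_A(w)$ with $A=B^2b/(\beta+\bar\beta)$. By (9), $A\in[A_1,A_2]$. Since $\Gamma_A(w)$ is affine in $A$, it is at most the larger endpoint value. $\blacksquare$

### A.2 A Field That Is Explored Slowly

The next lemma is a non-symmetric variant of the chain construction of Nesterov [2004]. Its long-range terms make the matrix admissible while extending supports in one direction only.

Fix integers $K\ge2$ and $T\ge1$. Let $N=(K+1)(T+1)$ and $\rho=1-1/K$, so that $\rho^K\ge1/4$. Index the coordinates of $\mathbb R^N$ modulo $N$, and let $g_j=\rho^j$ for $0\le j<N$. Put
$$J_t=\{-Kt,\dots,t\},\qquad c_0=135^{-2}.$$

**Lemma 3.** *There is a $\sigma$-admissible matrix $M_1$ on $\mathbb R^N$, with $\sigma\ge c_0/K$, such that:*

*(a) $M_1g$ is supported on $J_1$, and $M_1$ maps vectors supported on $J_t$ to vectors supported on $J_{t+1}$;*

*(b) $\|g\|^2\le K$ and $\langle g,M_1g\rangle\le15c_0$.*

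**Proof of Lemma 3.** Define the circulant, hence normal, matrix
$$(M_0y)_j=s_0y_j+4(y_j-y_{j-1})+\sum_{k=1}^Kk^{-5/2}(y_j-y_{j+k}),$$
where
$$s_0=4(\rho^{-1}-1)-\sum_{k=1}^Kk^{-5/2}(1-\rho^k).$$
Since $1-\rho^k\le k/K$ and $\sum_kk^{-3/2}\le3$, we have $1/K\le s_0\le8/K\le4$. Set $M_1=c_0M_0$ and $\sigma=c_0s_0$.

*Admissibility.* Every eigenvalue of $M_0$ has the form
$$m=s_0+4(1-e^{-i\theta})+\sum_{k=1}^Kk^{-5/2}(1-e^{ik\theta}),\qquad|\theta|\le\pi.$$
Thus $\operatorname{Re}m\ge s_0$ and $|m|\le s_0+7|\theta|$.

We claim that $\operatorname{Re}m\ge|\theta|^{3/2}/5$. For $|\theta|<1/K$, this follows from $s_0\ge1/K$. Otherwise let $k_0=\min\{K,\lfloor\pi/|\theta|\rfloor\}$, which is at least $1/|\theta|$. Using $1-\cos\phi\ge\phi^2/5$ on $[-\pi,\pi]$,
$$\operatorname{Re}m\ge\frac{\theta^2}5\sum_{k\le k_0}k^{-1/2}\ge\frac{\theta^2\sqrt{k_0}}5\ge\frac{|\theta|^{3/2}}5.$$
It follows that
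$$|m|^{3/2}\le\sqrt2\big(s_0^{3/2}+7^{3/2}|\theta|^{3/2}\big)\le135\operatorname{Re}m.$$
Hence $|c_0m|^{3/2}\le\operatorname{Re}(c_0m)$, as required.

*Part (a).* The choice of $s_0$ gives $(M_0g)_j=0$ for $1\le j\le N-1-K$. Also, $(M_0y)_j$ depends only on $y_{j-1},\dots,y_{j+K}$.

*Part (b).* We have $\|g\|^2\le1/(1-\rho^2)\le K$. The entries of $g$ lie in $[0,1]$, and their total variation around the cycle is at most $2$. Hence $\sum_j(g_j-g_{j+k})^2\le2k$, and
$$\langle g,M_0g\rangle=s_0\|g\|^2+2\sum_j(g_j-g_{j-1})^2+\frac12\sum_kk^{-5/2}\sum_j(g_j-g_{j+k})^2\le8+4+3.\qquad\blacksquare$$

Suppose $p\ge2N+T+1$. Split $y\in\mathbb R^{p-1}$ into two copies of $\mathbb R^N$ and a *free block* of dimension at least $T$. In (8), take
$$M=M_1\oplus M_1\oplus\sigma I,\qquad y^\circ=(g,0,0),\qquad v=\tau\sqrt{\sigma/K}\,(0,g,0),$$
where $\tau\in\{0,c_1\}$. Then $M$ is $\sigma$-admissible and $\|v\|\le c_1\sqrt\sigma$.

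For $t\le T$, let $V_t$ be the span of the $z$-axis, the coordinates $J_t$ in both copies, and the first $t$ free coordinates. The indices $t+1,\dots,t+K$ lie outside $J_t$. Summing $w_j^2$ over these indices in both copies gives
$$\|w\|\ge\frac{\rho^t}4\sqrt{K+\tau^2\sigma z^2}\qquad\text{for all }x\in V_t.\tag{11}$$
Moreover, $0\in\mathcal R$, so (9) and Lemma 3(b) give
$$0<\|D(0)\|\le2B\sqrt{15c_0}\le8B\sqrt{c_0}.\tag{12}$$

We now use the classical rotation argument [Nemirovski and Yudin, 1983; Carmon et al., 2020].

**Lemma 4.** *For every direction-based algorithm started at $0$, there are an orthogonal matrix $U$ and points $\hat x_t\in V_t$, $0\le t\le T$, with the following property. When the algorithm receives the answers $UD(\hat x_t)$, its queries are $x_t=U\hat x_t$.*

**Proof of Lemma 4.** For $t<T$, let $V_t^+$ be $V_t$ enlarged by the coordinates $J_{t+1}$ in both copies. Since $Mw=My-My^\circ-zMv$, Lemma 3(a) gives $D(V_t)\subseteq V_t^+$.

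We build $U$ in stages. Start with any isometry on $V_0$ and with $\hat x_0=0$. Suppose $U$ is defined on $V_t$ and $x_t=U\hat x_t$. Extend $U$ isometrically to $V_t^+$ and return $UD(\hat x_t)$. The algorithm then chooses $x_{t+1}$.

Map the next free coordinate to a unit vector orthogonal to $UV_t^+$, chosen so that $x_{t+1}\in UV_{t+1}$. This defines $\hat x_{t+1}$. After $T$ rounds, extend $U$ to an orthogonal matrix. $\blacksquare$

### A.3 Proof of Theorem 1

Translations and rescalings of the variable and of the objectives preserve the class of direction-based algorithms. We may therefore take $x_0=0$ and $L=L_0$. Since $\|D(0)\|$ does not depend on the algorithm, replacing each $f$ by $a^2f(\cdot/a)$ also lets us prescribe $\|d(x_0)\|$.

Choose
$$K=T,\qquad\tau=c_1,\qquad\nu=\frac{c_1\sigma}{34},\qquad C_0=\max\Big\{\frac{136L_0}{c_0c_1},\ \frac{L_0^2}{c_0}\Big\}.$$
Then $\nu/4\ge L_0/(C_0T)\ge\mu$.

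*Step 1: a neighborhood of $V_t$ lies in $\mathcal R$.* Let $x\in V_t$ with $t\le T$. By (11),
$$\|w\|\ge\tfrac1{16}\max\{\sqrt K,\ c_1\sqrt\sigma|z|\}.\tag{13}$$
Let $\|x'-x\|\le\sqrt K/64$, and write $w',z'$ for the values at $x'$. The map $x\mapsto w$ is $2$-Lipschitz, so $\|w'\|\ge\|w\|/2>0$. Also,
$$|z'|\le\frac{16\|w\|}{c_1\sqrt\sigma}+\frac{\|w\|}4\le\frac{34\|w'\|}{c_1\sqrt\sigma}.$$
Hence $\nu|z'|\le\sqrt\sigma\|w'\|\le\|w'\|_Q$. Thus $x'\in\mathcal R$, and $D(x')\ne0$ by (9).

*Step 2: the objectives.* Take $U$ and $\hat x_0,\dots,\hat x_T$ from Lemma 4, and put $x^\circ=(y^\circ,0)$. Use the $T+2$ objectives
$$x\mapsto f_{\bar x}(U^\top x),\qquad\bar x\in\{\hat x_0,\dots,\hat x_T,x^\circ\},\tag{14}$$
repeating one of them if $S>T+2$. By Lemma 2, they satisfy Assumptions 1 and 2.

Each $\hat x_t$ lies in $\mathcal R$. So Lemma 2 and (2) give
$$d(U\hat x_t)=UD(\hat x_t).$$
The answers in Lemma 4 are therefore the true common descent directions of (14). By induction on $t$, the run of the algorithm on (14) is $x_t=U\hat x_t$.

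Averaging the inequality in Lemma 2 with optimal weights gives $\langle d(Ux),UD(x)\rangle\ge\|D(x)\|^2$ on $\mathcal R$. Hence
$$\|d(Ux)\|\ge\|D(x)\|\qquad\text{for all }x\in\mathcal R.\tag{15}$$

*Step 3: the two bounds.* By (9), (13) and (12),
$$\|d(x_t)\|\ge\frac B2\cdot\frac{\sqrt{\sigma K}}{16}\ge\frac{B\sqrt{c_0}}{32}\ge\frac{\|d(x_0)\|}{256}.$$
By Step 1 and (15), $\operatorname{dist}(x_t,\mathcal P)\ge\sqrt K/64$. Finally, $\nabla f_{x^\circ}(x^\circ)=D(x^\circ)=0$. So $Ux^\circ\in\mathcal P$, and $\operatorname{dist}(x_0,\mathcal P)\le\|g\|\le\sqrt K$. $\blacksquare$

Corollary 1 follows by taking $T=\min\{S-2,\lfloor\kappa/C_0\rfloor\}$ and using Proposition 1(a).

### A.4 Proof of Theorem 2

Extend the algorithm by $T$ steps of MGD after $x_T$. The extended algorithm is still direction-based. Apply Theorem 1 with horizon $2T$, with $\mu=L/(2C_0T)$, and with $\|d(x_0)\|=\mu R/2$.

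Let $\lambda$ be optimal at $x_0$. If $F(x)\le F(x_0)$, then
$$0\ge f_\lambda(x)-f_\lambda(x_0)\ge-\|d(x_0)\|\|x-x_0\|+\frac\mu2\|x-x_0\|^2.$$
Thus $\|x-x_0\|\le R$, and Assumption 3 holds.

By (2) and smoothness, an MGD step from $x$ decreases every objective by at least $\|d(x)\|^2/(2L)$. Therefore
$$\operatorname{gap}(x_T)\ge\min_s[f_s(x_T)-f_s(x_{2T})]\ge\frac T{2L}\Big(\frac{\mu R}{512}\Big)^2=\frac{LR^2}{8\cdot512^2C_0^2\,T}.\qquad\blacksquare$$

### A.5 Proof of Theorem 3

Again take $x_0=0$ and $L=L_0$. Choose $K=\lfloor\kappa/C_0\rfloor$ and $\tau=\nu=0$. Now $\mathcal R$ is the whole space and $b=\beta$. Use the objectives (14). As before, $d(x_t)=UD(\hat x_t)$, and (15) holds everywhere.

By (11) and (12),
$$\|d(x_t)\|\ge\frac{B\sqrt{\sigma K}\,\rho^t}4\ge\frac{\rho^t}{32}\|d(x_0)\|,$$
and $\rho\ge1-2C_0/\kappa$.

It remains to check Assumption 4. By (10), $f_{x^\circ}(x)=h(w)$, where $h$ is $L_0$-smooth and minimized at $w=0$. Using (5) and (15),
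$$\operatorname{gap}(Ux)\le h(w)-h(0)\le\frac{L_0}2\|w\|^2\le\frac{L_0}{2\sigma}\|d(Ux)\|^2.$$
Finally, $\sigma/L_0\ge c_0/(KL_0)\ge L_0/(C_0K)\ge\mu$. $\blacksquare$

Corollary 2 follows from Theorem 3 and Proposition 1(c).

## B Proof of Proposition 1

Let $x^+=x-d(x)/L$, and let $\lambda$ be optimal at $x$. Recall that this step decreases every objective by at least $\|d(x)\|^2/(2L)$.

(a) The gradient step for $f_\lambda$ is a $(1-1/\kappa)$-Lipschitz map. Applying it to $x$ and $x^+$ gives
$$\|d(x^+)\|\le\|\nabla f_\lambda(x^+)\|\le(1-1/\kappa)\|d(x)\|.$$
For convex objectives, the same argument shows that $\|d(x_t)\|$ is nonincreasing.

(b) For every $x'$, convexity and smoothness give
$$f_\lambda(x^+)-f_\lambda(x')\le\tfrac L2\big(\|x-x'\|^2-\|x^+-x'\|^2\big).$$
At each of the first $T$ steps, the left side is at least $\min_s[f_s(x_T)-f_s(x')]$. Summing bounds this minimum by $L\|x_0-x'\|^2/(2T)$. If the minimum is positive, then $F(x')\le F(x_0)$, so $\|x_0-x'\|\le R$.

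(c) We have $\operatorname{gap}(x^+)\le\operatorname{gap}(x)-\|d(x)\|^2/(2L)\le(1-1/\kappa)\operatorname{gap}(x)$. Since $\|d(x_t)\|$ is nonincreasing,
$$\frac T{2L}\|d(x_{2T})\|^2\le\operatorname{gap}(x_T)\le e^{-T/\kappa}\frac{\|d(x_0)\|^2}{2\mu}.$$

(d) Let $\lambda$ be optimal at $x_0$, and let $x^*$ minimize $f_\lambda$. Nesterov [2004, Section 2.2] proves
$$f_\lambda(x_T)-f_\lambda(x^*)\le(1-\kappa^{-1/2})^T\Big(f_\lambda(x_0)-f_\lambda(x^*)+\frac\mu2\|x_0-x^*\|^2\Big).$$
The last factor is at most $\|d(x_0)\|^2/\mu$. The left side is at least $\|\nabla f_\lambda(x_T)\|^2/(2L)\ge\|d(x_T)\|^2/(2L)$. $\blacksquare$

## C Proofs for STIMULUS-M

**Lemma 5.** *There are an absolute constant $\delta>0$ and six $4/3$-smooth, $2/3$-strongly convex functions on $\mathbb C=\mathbb R^2$, all minimized at $0$, whose common descent direction is $d(x)=(1+i\delta)x$ everywhere.*

**Proof of Lemma 5.** Write $x=re^{i\theta}$, and put
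$$D=(1+i\delta)x,\qquad\vartheta=\theta-\delta\log r,\qquad f_0=\tfrac12(1+\delta^2)r^2.$$
For $x\ne0$, direct differentiation gives
$$\langle\nabla\vartheta,D\rangle=0,\qquad\langle\nabla f_0,D\rangle=\|D\|^2,\qquad D=\nabla f_0+\delta r^2\nabla\vartheta.\tag{16}$$

Fix a smooth nondecreasing $\psi:\mathbb R\to\mathbb R$ with $\psi(s+2)=\psi(s)+2$ and $\psi=1$ on $[0,1]$. For $l\in\{0,1\}$ and $k\in\{0,1,2\}$, define
$$\chi_l(r)=e^{2(\psi(\log r-l)+l)},\qquad H_{lk}=\chi_l(r)\big(1+\sin(\vartheta+2\pi k/3)\big),\qquad f_{lk}=f_0+2\delta H_{lk},$$
with $H_{lk}(0)=0$.

We have $H_{lk}(e^{2+2i\delta}x)=e^4H_{lk}(x)$. So the Hessian norm of $H_{lk}$ away from $0$ is bounded by its maximum on $1\le r\le e^2$, uniformly for $\delta\in[0,1]$. Also $H_{lk}=O(r^2)$ and $\nabla H_{lk}=O(r)$. Hence $H_{lk}$ is $C_1$-smooth on the whole plane, for an absolute constant $C_1$.

Choose $\delta$ with $\delta^2+2\delta C_1\le1/3$. Then each $f_{lk}$ has the stated smoothness and strong convexity, and is minimized at $0$.

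For $x\ne0$, (16) and $\chi_l'\ge0$ give $\langle\nabla f_{lk},D\rangle\ge\|D\|^2$. For each $r>0$, some $l$ satisfies $\chi_l'(r)=0$ and $\chi_l(r)\ge r^2$. For this $l$,
$$\nabla f_{lk}=\nabla f_0+2\delta\chi_l(r)\cos(\vartheta+2\pi k/3)\nabla\vartheta.$$
One of the three cosines is at least $1/2$, and another is negative. By (16), $D$ lies in the convex hull of these gradients. The claim follows from (2). $\blacksquare$

### C.1 Proof of Theorem 4

Multiply the functions of Lemma 5 by $3L/4$, and let $C_*=8/(3\delta^2)$.

(a) Put $a=3\eta L/4$. The update (3) is a linear recurrence with characteristic polynomial
$$\xi^2-\big(1+\alpha-a(1+i\delta)\big)\xi+\alpha.$$
Suppose both roots lie in the closed unit disc. Their product is $\alpha$, so their sum lies in the filled ellipse with real semi-axis $1+\alpha$ and imaginary semi-axis $1-\alpha$. Thus
$$\Big(1-\frac a{1+\alpha}\Big)^2+\frac{a^2\delta^2}{(1-\alpha)^2}\le1.$$
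This implies $a\le2(1-\alpha)^2/\delta^2$, contrary to the hypothesis.

So one root has modulus above $1$, and the other has modulus below $1$. Since $x_{-1}=x_0\ne0$ and the smaller root is not $1$, the growing mode has a nonzero coefficient.

(b) Put $a=3L/4$. The characteristic polynomial is $\xi^2+\gamma\xi+a(1+i\delta)$. Suppose its roots are $-p_1+i\omega$ and $-p_2-i\omega$ with $p_1,p_2\ge0$. Then
$$p_1+p_2=\gamma,\qquad p_1p_2+\omega^2=a,\qquad\omega(p_1-p_2)=a\delta.$$
These give $\gamma^2\ge a\delta^2=2L/C_*$, a contradiction. So one root has positive real part. The other root is nonzero, so the growing mode is present when the solution starts at rest.

For the last assertion, consider $P(\xi)=\xi^2-(1+\alpha-\eta\mu)\xi+\alpha$. The hypotheses give $4\eta\mu\le(1-\alpha)^2$. With $\varepsilon=2\eta\mu/(1-\alpha)$, we have
$$P(1-\varepsilon)\le\varepsilon^2-\eta\mu\le0<P(1).$$
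Hence $P$ has a root $\xi_1\in[1-\varepsilon,1)$, and its other root is $\xi_2=\alpha/\xi_1\ge0$. The recurrence gives
$$x_t-\xi_1x_{t-1}=\xi_2^t(1-\xi_1)x_0.$$
The right side is a nonnegative multiple of $x_0$, so $\|x_t\|\ge\xi_1^t\|x_0\|$. Finally, $\varepsilon\le2C_*(1-\alpha)/\kappa$. $\blacksquare$

### C.2 Proof of Theorem 5

Put $v_t=x_t-x_{t-1}$, $e_t^s=u_t^s-\nabla f_s(x_t)$, and $G_T=\sum_{t<T}\mathbb E\|d_t\|^2$. Since $v_{t+1}=-\eta\sum_{i\le t}\alpha^{t-i}d_i$, Young's convolution inequality gives
$$W_T:=\sum_{t\le T}\mathbb E\|v_t\|^2\le\frac{\eta^2}{(1-\alpha)^2}G_T.$$
Within an epoch, $e_t^s$ is a martingale started at zero. Its increment at time $t$ has second moment at most $L^2\mathbb E\|v_t\|^2/|\mathcal A|$. Because $q=|\mathcal A|$,
$$\sum_{t<T}\mathbb E\|e_t^s\|^2\le L^2W_T\qquad\text{for every }s.\tag{17}$$

Let $f=f_s$ be the objective that is bounded below. Applying (2) to the vectors $u_t^s$ gives
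$$\langle\nabla f(x_t),d_t\rangle\ge\tfrac12\|d_t\|^2-\tfrac12\|e_t^s\|^2.$$
Take the smoothness upper bound for $f(x_{t+1})$ around $x_t$, and add $\alpha$ times the corresponding bound for $f(x_{t-1})$. This yields
$$f(x_{t+1})-(1+\alpha)f(x_t)+\alpha f(x_{t-1})\le-\frac\eta2\|d_t\|^2+\frac\eta2\|e_t^s\|^2+\frac L2\big(\|v_{t+1}\|^2+\|v_t\|^2\big).$$
Write $\Delta_t=\mathbb Ef(x_t)-\inf f$. Summing over $t<T$ and using the step size condition,
$$\Delta_T-\alpha\Delta_{T-1}-(1-\alpha)\Delta\le-\frac\eta2G_T+\Big(L+\frac{\eta L^2}2\Big)W_T\le-\frac\eta4G_T.$$
This holds for every horizon, and $G_T$ is nondecreasing. So for every $t\ge T$,
$$0\le\Delta_t\le\alpha\Delta_{t-1}+\Big[(1-\alpha)\Delta-\frac\eta4G_T\Big].$$
If the bracket were negative, then $\Delta_t$ would eventually become negative. Hence $G_T\le4(1-\alpha)\Delta/\eta$.

Finally, $\|d(x_t)\|\le\|d_t\|+\max_s\|e_t^s\|$. By (17),
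$$\sum_{t<T}\mathbb E\|d(x_t)\|^2\le2G_T+2SL^2W_T\le\Big(2+\frac S{32}\Big)G_T\le\Big(8+\frac S8\Big)\frac{(1-\alpha)\Delta}\eta.\qquad\blacksquare$$
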